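# Self-Certifying Scoring Rules and a Dominance-Solvable Truth Serum

Claude

*Autonomous unpublished manuscript*

**Abstract.** When information is costly and cannot be verified, no mechanism makes truthful effort a dominant strategy against unrestricted peers. We ask whether the problem is *dominance solvable*, and show that it is, in exactly three rounds. We introduce *self-certifying scoring rules*, under which an optimizing agent either produces a true label or visibly produces none, however her peers behave. From them we build a finite mechanism in which every strategy that survives three rounds of eliminating weakly dominated strategies exerts effort and reports the truth. One task and two agents suffice. There is no ground truth, no trusted agent and no restriction on strategies, and agents may share cheap signals that the designer never sees. The designer needs to know how the signal values rank by probability, and bounds that set the scale of payments. Conversely, in every finite mechanism, with any number of agents, tasks and stages, two rounds leave a profile in which nobody works. A variant handles arbitrary signal spaces and recovers exact posteriors and error rates from a single task.

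## 1 INTRODUCTION

A designer who buys grades, labels or forecasts often has no way to check them. Peer prediction pays each agent by comparing her report with those of her peers, and makes honest work an equilibrium. Other equilibria remain. Agents can ignore the task, permute their answers, or coordinate on a cheap feature such as the length of an essay.

Liu and Chen [2018] set out to remove this dependence on equilibrium selection. They asked for truthfulness in dominant strategies, even in the presence of cheap correlated signals. The mechanisms obtained since, including the finite-task mechanism of Kong [2020], are dominant only against peers who apply one fixed rule to many independent tasks. Some restriction is unavoidable, because against peers who send fixed messages an agent gains nothing by working. But a restriction of this kind excludes exactly the use of cheap features. We therefore ask for the next strongest guarantee:

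*With no restriction on strategies, can repeated elimination of dominated strategies force agents to work and tell the truth?*

We answer the question and determine the number of rounds.

- **Three rounds suffice** (Theorem 4.3). For signals with $m$ values, there is a finite one-task mechanism in which three rounds leave only strategies that work and report the true signal. Uninformative, permuted and cheap-signal reporting are all eliminated. Every other order of elimination ends in the same outcome.
- **Two rounds never suffice** (Theorem 5.1). This holds for every finite mechanism.
- **Predictions can be elicited too** (Theorems 4.2 and 4.5). For a binary event and arbitrary signal spaces, three steps of cautious best responses give true labels. With three agents, a fourth step gives exact posteriors. The main part of the expected payment is then the Brier score against the unseen truth, up to scale and shift.

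The idea is easiest to see with binary signals. Before working, an agent posts a default forecast of her peer's label. For a small fee she may also post an alternative, and for a second small fee she may switch to it later. She buys the alternative only if she expects to learn something, since what she already knows can go into the default. She also assigns the default to her more likely signal. So buying the alternative certifies effort, and switching reveals the rarer signal, whatever she believes about her peer. This is the first round. Next, participation is voluntary, and an agent is fined if her peer participates without a certificate. She therefore participates only if she expects a true label from her peer, in which case she prefers to work. This is the second round. Participation is now safe, and the third round eliminates staying out.

Two assumptions matter. The designer knows the ranking of signal probabilities, and cheap signals do not overturn it. Also, cheap signals are available before the agents commit. If the designer cannot stop agents from working before they commit, a lottery does so at the price of one more round (Theorem 4.6).

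Section 2 gives the model. Section 3 constructs the scoring rules and Section 4 the mechanism. Section 5 proves the lower bound, and Section 6 discusses limitations.

### 1.1 Related work

Peer prediction began with Prelec [2004] and Miller et al. [2005]. Multi-task mechanisms make truth-telling a best-paid equilibrium [Dasgupta and Ghosh, 2013, Shnayder et al., 2016]. Liu and Chen [2018] estimate the peers' error rates from three matching statistics and correct a proper score for them. Kong [2020] obtains exact dominance among task-by-task consistent strategies with $2m$ tasks, which is optimal for two agents [Kong, 2026]. Frongillo [2026] shows that this dominance fails against unrestricted peers. Uninformative equilibria always exist [Jurca and Faltings, 2009, Waggoner and Chen, 2014]. One exists in our mechanism too, but it does not survive elimination.

Gao et al. [2016] show that a cheap-signal equilibrium can Pareto dominate the truthful one. Their argument exchanges the roles of the cheap and costly signals, a symmetry that our two dates break. Existing remedies use trusted reports, a hierarchy of information [Kong and Schoenebeck, 2018], or the designer's own samples of the cheap signals [Yu and Zhang, 2026]. They give equilibrium guarantees.

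We borrow three ideas. Witkowski and Parkes [2012] ask for beliefs before and after a signal and read the signal from the direction of the update, in equilibrium. Chambers and Lambert [2021] use menus to elicit beliefs about one's own future beliefs when the outcome is observed, and our rules are protocols of their kind. Our second and third rounds are a forward-induction argument, as in van Damme [1989] and Ben-Porath and Dekel [1992]. The new step is to use an agent's anticipated beliefs to certify her label against an arbitrary reference, which is what lets forward induction start.

Dominance solvability as a design goal goes back to Moulin [1979] and Abreu and Matsushima [1994]. Their mechanisms exploit preferences over outcomes. Our agents care only about money and effort.

## 2 OUR MODEL

### 2.1 Model of information

There is one task and there are $N\ge2$ risk-neutral agents. Agent $i$ sees a *cheap signal* $w_i$ for free. The vector $w=(w_1,\dots,w_N)$ takes finitely many values, each with positive probability, and its coordinates may be correlated in any way. Agent $i$ can also *work*: she privately pays $c_i>0$ and sees a *quality signal* $s_i$. The designer wants a *true label* $x_i$, which is a function of $s_i$. We treat two settings.

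**Signal setting.** Here $x_i=s_i\in\{1,\dots,m\}$ with $m\ge 2$. No latent state or conditional independence is assumed.

**Assumption 1.** For all $i$ and $w$, $\Pr[s_i=1\mid w]>\dots>\Pr[s_i=m\mid w]>0$.

Let $\mathcal P(w_i)$ be the convex hull of the laws of $(s_1,\dots,s_N)$ given $w$, over all $w$ that agree with $w_i$. For $P\in\mathcal P(w_i)$, write $P(s)$ for the probability that $s_i=s$, and $P_s$ for the law of $s_{-i}$ given $s_i=s$.

**Assumption 2.** For all $i$, $w_i$ and $P\in\mathcal P(w_i)$, the laws $P_1,\dots,P_m$ are distinct.

This is the usual stochastic relevance condition, required under any reweighting of the peers' cheap signals. By compactness there is $\gamma\in(0,1/2]$ such that, for all these $P$ and all $s\neq s'$,

$$\frac{P(s)P(s')}{P(s)+P(s')}\,\|P_s-P_{s'}\|^2\ \ge\ \gamma. \tag{1}$$

All norms are Euclidean.

**Prediction setting.** There is a ground truth $y\in\{0,1\}$. Given $y$, the variables $w,s_1,\dots,s_N$ are independent, and $s_i$ has density $f_{i,y}$ on an arbitrary measure space. The two distributions of $s_i$ differ. The true label is the direction of the evidence:

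$$x_i=\mathbb 1[f_{i,1}(s_i)>f_{i,0}(s_i)].$$

Its error rates $e_{0,i}=\Pr[x_i=1\mid y=0]$ and $e_{1,i}=\Pr[x_i=0\mid y=1]$ satisfy $d_i:=1-e_{0,i}-e_{1,i}>0$.

Let $\Pi$ be the smallest interval containing every $\Pr[y=1\mid w]$, and assume $\Pi\subset(0,1)$. For a prior $\pi\in\Pi$, let $p_i^\pi$ be the posterior probability of $y=1$ given $s_i$. Then $p_i^\pi>\pi$ exactly when $x_i=1$.

**Assumption 3.** For all $i$ and $\pi\in\Pi$, $\mathbb E_\pi[(p_i^\pi-\pi)^3]>0$.

**Lemma 2.1.** *Assumption 3 holds for agent $i$ in each of the following cases.*

1. *The signal $s_i$ is binary and $\Pr[x_i=1\mid w]<1/2$ for all $w$.*
2. *$\Pi\subset(0,1/2)$ and the noise is symmetric: the log-likelihood ratio has the same law under $y=1$ as its negative has under $y=0$.*

The second case includes additive Gaussian noise. Proofs omitted from the text are in the Appendix.

### 2.2 Model of elicitation with an unreliable reference

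A *two-date rule* asks an agent for a *commitment* $\alpha$ at date 1 and an *answer* $a$ at date 2. She knows $w_i$ at date 1 and can work between the dates. The rule designates some commitments as *certified*, and maps a certified commitment and an answer to a *label*. It awards a score $R(\alpha,a,z)\in(0,1]$, where the *reference* $z$ lies in the finite set $Z$ of label vectors of the other agents.

A *plan* consists of a commitment, a decision whether to work, and an answer. The answer may depend on $s_i$ only if she works. A plan is *truthful* if it works, is certified, and produces the label $x_i$ almost surely.

A *situation* for agent $i$ at $w_i$ is a joint law obtained as follows. Reweight arbitrarily the values of $w$ that agree with $w_i$, and let $z$ be any randomized function of $(w,s_{-i})$. The situation is *faithful* if $z=x_{-i}$ almost surely. The null sets of $s_i$ are the same in all situations. A plan is *optimal at price $t$* in a situation if it maximizes

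$$\mathbb E[R]-t\cdot\mathbb 1[\text{work}].$$

### 2.3 Model of elicitation with peer reports

*Knowledge.* The agents know the information structure. The designer knows that the assumptions hold, an upper bound on the costs, and a lower bound on informativeness ($\gamma$, or $\Delta$ in Theorem 3.3). Agents do not communicate outside the mechanism once it starts.

*Design goal.* Let $\Sigma^0=\prod_i\Sigma_i^0$ be the pure strategy profiles of a finite game. A strategy in $\Sigma_i^k$ is *dominated in $\Sigma^k$* if some mixture over $\Sigma_i^k$ does at least as well against every profile in $\Sigma^k_{-i}$, and better against one. A *round* removes some dominated strategies, for any of the agents, and leaves $\Sigma^{k+1}$. A *full round* removes all of them. We want every surviving strategy to work and produce the true label.

A *belief* is a random profile of the other agents' strategies. It may be correlated across them, and it is independent of the task. "Best response" always refers to the original game. We use the following standard facts.

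**Lemma 2.2.** *In a finite game, after any $k\ge0$ rounds:*

1. *Every belief on $\Sigma^k_{-i}$ has a best response in $\Sigma^k_i$ that is undominated in $\Sigma^k$.*
2. *A strategy in $\Sigma_i^k$ is undominated in $\Sigma^k$ if and only if it is a best response to a belief whose support is $\Sigma^k_{-i}$.*

## 3 SELF-CERTIFYING SCORING RULES

### 3.1 Definition

A surrogate scoring rule corrects for a reference whose bias is known. We need a rule whose labels can be trusted when nothing is known about the reference.

**Definition 3.1.** A two-date rule is *self-certifying with margin $\Delta>0$* if, in every situation and at every price $t>0$, an optimal plan exists and the following hold.

- **Soundness.** Every certified optimal plan is truthful.
- **Completeness.** If the situation is faithful and $t<\Delta$, every optimal plan is certified.

Both implementations use the Brier score [Brier, 1950]. For a distribution $q$ on $Z$, let

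$$S(q,z)=1-\tfrac12\|q-\mathbf 1_z\|^2\in[0,1],$$

where $\mathbf 1_z$ is the point mass at $z$. If $z$ has law $q^*$, then

$$\mathbb E[S(q,z)]=\mathbb E[S(q^*,z)]-\tfrac12\|q-q^*\|^2. \tag{2}$$

### 3.2 An implementation for signals

Fix a finite set $Q$ of distributions on $Z$ such that every distribution is within squared distance $\gamma/2$ of a member of $Q$. Let $\varepsilon=\gamma/16$.

In the **menu rule**, a commitment is a list $(q_1,\dots,q_k)$ of members of $Q$, with $1\le k\le m$. An answer is an index $a\in\{1,\dots,k\}$. The commitment is certified if $k=m$, and the label is then $a$. The score is

$$R=(1-\varepsilon)\,S(q_a,z)+\varepsilon\,\frac{2m+1-k-a}{2m}.$$

Thus longer lists and later positions each cost a little.

**Theorem 3.2.** *In the signal setting, the menu rule is self-certifying with margin $\gamma/8$.*

*Proof.* There are finitely many plans, so an optimal one exists. In any situation the quality signals have a law $P\in\mathcal P(w_i)$, and $P(1)>\dots>P(m)>0$ by Assumption 1.

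For soundness, take an optimal plan with $k=m$. If some entry is never used, deleting it leaves the chosen forecast unchanged, lowers $k$, and does not raise $a$. This strictly improves the plan. So all $m$ entries are used. Hence the plan works, and $s\mapsto a(s)$ is a permutation.

If this permutation is not the identity, there are $s<s'$ with $a(s)>a(s')$. Exchange these two entries of the list and the two answers. The forecast chosen at each signal is unchanged, and $\mathbb E[a]$ falls by

$$(P(s)-P(s'))\,(a(s)-a(s'))>0.$$

This contradicts optimality, so the plan is truthful.

For completeness, let $z=s_{-i}$. A plan with $k<m$ uses the same forecast $q$ at two signals $s\ne s'$. By (2), its expected Brier score falls short of that of the exact forecasts $P_1,\dots,P_m$ by at least

$$\tfrac12P(s)\|q-P_s\|^2+\tfrac12P(s')\|q-P_{s'}\|^2\ \ge\ \gamma/2.$$

The inequality follows by minimizing over $q$ and using (1). The truthful plan that lists the members of $Q$ nearest to $P_1,\dots,P_m$ falls short by at most $\gamma/4$. Its expected score is therefore higher by at least $(1-\varepsilon)\gamma/4-\varepsilon>\gamma/8$. At a price $t<\gamma/8$, the uncertified plan is not optimal. □

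### 3.3 An implementation for predictions

With arbitrary signal spaces there is no list length to check. We use skewness instead. Reversing the reference reverses the agent's update, but it also reverses the skewness of her update, so their product keeps its sign.

Single out one peer $j$, and let $u(q)$ be the probability that a forecast $q$ assigns to $z_j=1$. In the **moment rule**, a commitment is a forecast $\bar q$ of $z$ together with a vector $\mu\in[0,1]^3$. An answer is a second forecast $q$. With $u=u(q)$ and any $\varepsilon\in(0,1/2)$, put

$$D=\sum_{k=1}^3\Big[2\mu_k\big(u^k+k\,u^{k-1}(z_j-u)\big)-\mu_k^2\Big],$$

$$R=(1-2\varepsilon)\,S(q,z)+\varepsilon\,S(\bar q,z)+\varepsilon\,\frac{D+10}{13}.$$

The inner expression in $D$ is the tangent to $u^k$, as in Savage [1971]. It lies in $[1-k,1]$, so $D\in[-9,3]$ and $R\in(0,1]$. Let

$$\kappa=\mu_3-3\mu_1\mu_2+2\mu_1^3 .$$

The commitment is certified if $\kappa\neq0$, and the label is then $\mathbb 1[\kappa\,(u-\mu_1)>0]$.

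Let $K_{i,y}$ be the law of $x_{-i}$ given $y$.

**Theorem 3.3.** *In the prediction setting, the moment rule is self-certifying with margin*

$$\Delta=\frac{1-2\varepsilon}{2}\ \min_i\ \min_{\pi\in\Pi}\ \|K_{i,1}-K_{i,0}\|^2\,\mathrm{Var}_\pi(p_i^\pi)\ >0 .$$

*Proof.* The margin is positive because each $d_j>0$ and the variance is positive and continuous on the compact interval $\Pi$.

In any situation, $y$ has a prior $\pi\in\Pi$, and $z$ is independent of $s_i$ given $y$. Let $K_y$ be the law of $z$ given $y$, and write $p=p_i^\pi$. The law of $z$ given $s_i$ is $q^*=(1-p)K_0+pK_1$. Put $u^*=u(q^*)$, $m_k=\mathbb E[(u^*)^k]$ and $d=u(K_1)-u(K_0)$. Then

$$u^*-m_1=d\,(p-\pi). \tag{3}$$

Consider plans that work. By (2), the two Brier terms are maximized exactly when $q=q^*$ almost surely and $\bar q=\mathbb E[q^*]$. Since $u^k$ is convex on $[0,1]$ and $\mu_k\ge0$, conditioning on $s_i$ gives

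$$\mathbb E[D]\ \le\ \sum_k(2\mu_km_k-\mu_k^2)\ \le\ \sum_k m_k^2 .$$

The first inequality is tight when $q=q^*$. The second is tight exactly when $\mu_k=m_k$ for all $k$. The three terms can thus be maximized together, and every best working plan has

$$q=q^*\ \text{a.s.},\qquad \bar q=\mathbb E[q^*],\qquad \mu_k=m_k. \tag{4}$$

The same argument, with $q^*$ replaced by its mean, shows that the best plan without work has $\mu_k=m_1^k$. It has $\kappa=0$ and is uncertified. In particular, optimal plans exist.

A certified optimal plan therefore satisfies (4). By (3), $\kappa=d^3\,\mathbb E[(p-\pi)^3]$, so $d\neq0$, and

$$\kappa\,(u-\mu_1)=d^4\,\mathbb E[(p-\pi)^3]\,(p-\pi).$$

By Assumption 3 this is positive exactly when $x_i=1$. This proves soundness.

Now compare the best plans with and without work. Working raises $\mathbb E[S(q,z)]$ by $\frac12\|K_1-K_0\|^2\,\mathrm{Var}(p)$. It leaves $\mathbb E[S(\bar q,z)]$ unchanged, and it does not lower $\mathbb E[D]$, because $m_k\ge m_1^k$. In a faithful situation the total gain is at least $\Delta$. So at a price $t<\Delta$ every optimal plan satisfies (4). It is certified because $d=d_j>0$. □

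## 4 DOMINANCE-SOLVABLE TRUTH SERUM

### 4.1 The mechanism

Fix a self-certifying rule with margin $\Delta$, and a stake $H>2\max_i c_i/\Delta$.

> **Mechanism 1. Dominance-Solvable Truth Serum (DSTS)**
>
> 1. Simultaneously, each agent either stays out or enters with a commitment.
> 2. If anyone stays out, the game ends with no payments. Otherwise the designer announces that the task is *live*, and reveals nothing else.
> 3. Each agent decides whether to work and submits an answer.
> 4. If all of agent $i$'s peers are certified, she receives $H\cdot R(\alpha_i,a_i,z)$, where $z$ is the vector of their labels. Otherwise she receives $-H$.

A strategy assigns to each $w_i$ either "out" or a plan. An agent's own certificate earns her nothing and is hidden from her peers, so she has no reason to fake it.

### 4.2 Truth-telling after three rounds

Fix agent $i$ and a belief. Let $L$ be the event that all her peers enter. Let $G\subseteq L$ be the event that they all enter with certified commitments.

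**Lemma 4.1.** *Suppose that $\Pr[L\mid w_i]>0$ and that agent $i$ chooses optimally at $w_i$.*

1. *If she enters with a certified plan, that plan is truthful.*
2. *If $z=x_{-i}$ almost surely on $G$ given $w_i$, and she enters, her plan is certified.*
3. *If $\Pr[G\mid L,w_i]=1$, she enters.*

*Proof.* Let $\lambda=\Pr[G\mid L,w_i]$. Staying out yields zero. Entering with a plan yields $\Pr[L\mid w_i]$ times

$$\lambda H\,\mathbb E[R\mid G,w_i]-(1-\lambda)H-c_i\,\mathbb 1[\text{work}]. \tag{5}$$

If entering is optimal, then (5) is nonnegative. Since $R\le1$, this forces $\lambda\ge1/2$.

The event $G$ depends only on $w$ and the peers' strategies. On $G$, their labels depend only on these and on $s_{-i}$, and not on her plan. So the law conditional on $(G,w_i)$ is a situation. By (5), her plan is optimal in it at the price

$$t=\frac{c_i}{\lambda H}\ \le\ \frac{2c_i}{H}\ <\ \Delta .$$

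Soundness gives part 1 and completeness gives part 2. If $\lambda=1$, any plan without work makes (5) positive, which gives part 3. □

Define three nested classes of strategies $C_1\supseteq C_2\supseteq C_3$:

- $C_1$: every certified plan that the strategy uses is truthful.
- $C_2$: every plan that it uses is truthful.
- $C_3$: it enters with a truthful plan at every $w_i$.

Call the strategies in $C_3$ *truthful*, and let $C_0$ contain all strategies. Truthful strategies exist, by Definition 3.1 applied to a faithful situation. Call a belief *cautious* if $\Pr[L\mid w_i]>0$ for every $w_i$. Lemma 4.1 gives, for $k=1,2,3$:

$$\text{every best response to a cautious belief on } C_{k-1} \text{ lies in } C_k. \tag{6}$$

Beliefs on $C_3$ are cautious, and $C_3\subseteq C_2$. Hence

$$\text{every best response to a belief on } C_3 \text{ lies in } C_3. \tag{7}$$

Say that every strategy has *level 0*. A strategy has *level $k$* if it is a best response to a cautious belief on strategies of level $k-1$.

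**Theorem 4.2.** *Under DSTS with any self-certifying rule, strategies of every level exist, and every strategy of level at least 3 is truthful.*

*Proof.* Start from a truthful profile and take best responses repeatedly. These exist because optimal plans do, and by (7) they remain truthful. This gives strategies of every level. The second claim follows from (6) and (7). □

With the menu rule the game is finite, and we obtain our main result.

**Theorem 4.3.** *In the signal setting, run DSTS with the menu rule and $H>16\max_ic_i/\gamma$. After three full rounds of elimination, every remaining strategy enters, works and reports $s_i$, whatever the cheap signal. The same holds at the end of any sequence of rounds that leaves no dominated strategy.*

*Proof.* We first show that, under any sequence of rounds, every $\Sigma_i^k$ contains a truthful strategy. This holds for $k=0$. If it holds for $k$, take a truthful profile in $\Sigma^k_{-i}$. By Lemma 2.2(1), some best response to it survives the next round. By (7), that response is truthful.

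It follows that every belief with support $\Sigma^k_{-i}$ is cautious. By Lemma 2.2(2) and (6), if all strategies in $\Sigma^k$ lie in $C_{r-1}$, then all the undominated ones lie in $C_r$, for $r=1,2,3$. Applying this to three successive full rounds proves the first claim. Applying it three times to a set with no dominated strategy proves the second. □

The equilibria that elimination discards cannot produce false labels either.

**Corollary 4.4.** *In every Nash equilibrium of DSTS, almost surely, either the task is not live and nothing is paid, or every agent works and produces her true label.*

*Proof.* On the live event, every agent almost surely has a cheap signal at which her peers all enter with positive probability. By Lemma 4.1(1), all certified plans used on that event are truthful. Now fix such a $w_i$ at which $i$ enters with positive probability. Her randomization is independent of everything else, so $z=x_{-i}$ almost surely on $G$ given $w_i$. By Lemma 4.1(2), she is certified whenever she enters there. □

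### 4.3 Predictions and their quality

Liu and Chen [2018] learn error rates from many tasks and a known prior. Here they can be read from one agent's messages on one task.

**Theorem 4.5.** *In the prediction setting, run DSTS with the moment rule. Write $\pi=\Pr[y=1\mid w_i]$, $p=\Pr[y=1\mid w_i,s_i]$ and $K(r)=(1-r)K_{i,0}+rK_{i,1}$.*

1. *Every strategy of level at least 4 reports $\bar q=K(\pi)$ and, almost surely, $q=K(p)$.*
2. *If $N\ge3$ and $p\ne\pi$, these two forecasts and agent $i$'s label determine $p$, $\pi$ and the error rates of all her peers.*
3. *Against truthful peers, for every $r\in[0,1]$,*
$$\mathbb E[S(K(r),z)\mid y]=b_y-\tfrac12\|K_{i,1}-K_{i,0}\|^2\,(r-y)^2,$$
*where $b_y$ does not depend on $r$.*

By part 3, the main term of the payment ranks predictions exactly as the Brier score against $y$ would. The other terms have total weight $2\varepsilon$, which can be arbitrarily small.

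### 4.4 When agents can work early

Suppose now that agents can also work before date 1. Modify DSTS so that, when everyone enters, the task goes live only with a probability $\rho$ satisfying $0<\rho<\min_ic_i/H$. Otherwise the game ends with no payments, and the task can be offered to other agents. This version also needs a lower bound on the costs.

**Theorem 4.6.** *In the modified game, Theorems 4.2, 4.3 and 4.5 hold with one more round or level, and Corollary 4.4 holds unchanged.*

*Proof.* At any $w_i$, working early yields at most $\rho H-c_i<0$, which is worse than staying out without working. So no best response works early, and the first round or level removes all strategies that do. Against the remaining strategies, the payoff of each plan is the one in Lemma 4.1 multiplied by $\rho$. The earlier proofs then apply. □

## 5 TWO ROUNDS NEVER SUFFICE

We now allow any *finite mechanism*: a finite extensive-form game with any number of agents, tasks and stages, and with randomization and private feedback by the designer. The list $s$ of all quality signals takes finitely many values, each with positive probability. There are no cheap signals.

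Agents observe quality signals only by working. Work is private and optional, costs at least $c>0$ each time, and is possible at whichever points the designer allows. The available messages, the feedback and the payments depend only on earlier messages and the designer's coins. DSTS with the menu rule is such a mechanism.

**Theorem 5.1.** *In every finite mechanism, after any two rounds of elimination there remains a profile under which, with probability one, nobody works.*

The difficulty is that a mechanism may call on an agent to work only after her peers have sent messages that no undominated shirker would send. We show that the agents cannot all be motivated in this way at once.

Let $u_i$ denote expected payment, and $U_i$ expected payment minus cost. Call a strategy *idle* if it works with probability zero against every profile. For a strategy $\sigma_i$ and a value $s$, let $\sigma_i^s$ be the idle strategy that behaves as $\sigma_i$ would if the signals were $s$. Extend this notation to mixtures. Conditioning on $s$ gives

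$$u_i(\sigma)=\sum_s\Pr[s]\;u_i(\sigma^s). \tag{8}$$

Let $B_i$ be the set of idle strategies in $\Sigma_i^1$.

**Lemma 5.2.** *Every belief on idle profiles has a best response in $B_i$.*

*Proof.* First suppose the belief gives positive probability to every idle profile. By Lemma 2.2(1) it has a best response $\tau\in\Sigma_i^1$. If $\tau$ is not idle, it works with positive probability at some $s$ against some $\sigma_{-i}$. It then also does so against the idle profile $\sigma^s_{-i}$, so its expected cost is positive. By (8), its expected payment is an average of those of the costless strategies $\tau^s$. One of these is strictly better, a contradiction.

A general belief on idle profiles is a limit of beliefs of this kind. Since $B_i$ is finite, one member is a best response along a subsequence, and hence in the limit. □

*Proof of Theorem 5.1.* Let $b=\max_i|B_i|$, and let $M>0$ bound the difference between any two payments. Fix

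$$\delta=\min\Big\{\frac14,\ \frac{c}{4NbM}\Big\},$$

and let $\eta\in(0,1/4]$. For a mixture $\sigma_i$ over $\Sigma_i^1$, define

$$\tilde\sigma_i=(1-\delta-\eta)\,\mathrm{Unif}(B_i)+\eta\,\mathrm{Unif}(\Sigma^1_i)+\delta\,\sigma_i .$$

Let $\sigma$ be a Nash equilibrium of the finite game with strategy sets $\Sigma_i^1$ and payoffs $U_i(\sigma_i,\tilde\sigma_{-i})$. The belief $\tilde\sigma_{-i}$ has support $\Sigma^1_{-i}$. By Lemma 2.2, $\sigma_i$ is a best response to it in the original game and is supported on $\Sigma_i^2$.

Let $\omega_i$ be the probability that $i$ works under $(\sigma_i,\tilde\sigma_{-i})$. Let $\omega$ be the probability that someone works under $\tilde\sigma$. A union bound gives

$$\omega\le\sum_i(\delta\,\omega_i+\eta). \tag{9}$$

Each $\tau\in B_i$ has probability at least $1/(2b)$ under $\tilde\sigma_i$. So under $(\tau,\tilde\sigma_{-i})$ someone works with probability at most $2b\omega$. For any fixed $s$, couple this play with that of $(\tau,\tilde\sigma^s_{-i})$, using the same draws of pure strategies and the same coins. If nobody works in the first play, the two plays have identical messages. Therefore

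$$u_i(\tau,\tilde\sigma^s_{-i})\ \le\ U_i(\tau,\tilde\sigma_{-i})+2bM\omega\ \le\ U_i(\sigma_i,\tilde\sigma_{-i})+2bM\omega. \tag{10}$$

By Lemma 5.2, for each $s$ some $\tau_s\in B_i$ is a best response to $\tilde\sigma^s_{-i}$. Using (8) and then (10),

$$\begin{aligned}
U_i(\sigma_i,\tilde\sigma_{-i})+c\,\omega_i
&\le\sum_s\Pr[s]\,u_i(\sigma_i^s,\tilde\sigma^s_{-i})\\
&\le\sum_s\Pr[s]\,u_i(\tau_s,\tilde\sigma^s_{-i})\\
&\le U_i(\sigma_i,\tilde\sigma_{-i})+2bM\omega .
\end{aligned}$$

Thus $\omega_i\le2bM\omega/c$. By (9) and the choice of $\delta$, we get $\omega\le\omega/2+N\eta$, so $\omega\le2N\eta$.

Let $\xi$ be the smallest probability that someone works, over the finitely many profiles in $\Sigma^2$. With probability $\delta^N$, every agent's strategy under $\tilde\sigma$ is drawn from $\sigma$. Hence $\delta^N\xi\le\omega\le2N\eta$. Neither $\delta$ nor $\xi$ depends on $\eta$, so letting $\eta\to0$ gives $\xi=0$. □

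Theorems 4.3 and 5.1 together show that the minimum number of rounds is exactly three.

## 6 DISCUSSIONS AND CONCLUDING REMARKS

**The ranking assumption.** Some knowledge of this kind is necessary. Renaming the signal values gives an isomorphic game, so no mechanism can force true labels both in an environment and in its renamed copy. The ranking plays the role of the known unequal prior in Liu and Chen [2018]. If a public cheap signal changes one strict ranking to another, our proofs apply separately at each of its values. The menu rule then returns the rank of $s_i$ in that context, and the designer needs the context's ranking to decode it. Private cheap signals that overturn the ranking are not covered.

**Weak and strict dominance.** Everyone staying out remains a Nash equilibrium, so strict dominance cannot replace weak dominance. The three rounds require agents to reason about their peers' rationality and to allow some chance that their peers enter. The moment rule has infinitely many messages, and for it we prove only the best-response form of the result.

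**Timing and collusion.** The guarantees concern agents who maximize their own payoffs. They do not cover side payments, or shared cheap information that first appears between the two dates. We do not know whether the extra round in Theorem 4.6 is necessary.

**Payments.** No fine is paid in surviving play, and each payment is then at most $H$. A fixed fee of $H$, paid whether or not an agent enters, makes every payment nonnegative without changing incentives.

**Conclusion.** Truthful effort without verification cannot be made dominant, and it cannot be forced by two rounds of elimination. Given a known ranking of the signals, three rounds force it, on a single task and with unrestricted strategies.

## REFERENCES

D. Abreu and H. Matsushima. 1994. Exact implementation. *Journal of Economic Theory* 64.

E. Ben-Porath and E. Dekel. 1992. Signaling future actions and the potential for sacrifice. *Journal of Economic Theory* 57.

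G. W. Brier. 1950. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78.

C. P. Chambers and N. S. Lambert. 2021. Dynamic belief elicitation. *Econometrica* 89.

A. Dasgupta and A. Ghosh. 2013. Crowdsourced judgement elicitation with endogenous proficiency. *WWW*.

S. E. Fienberg and J. P. Gilbert. 1970. The geometry of a two by two contingency table. *JASA* 65.

R. Frongillo. 2026. Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618.

X. A. Gao, J. R. Wright, and K. Leyton-Brown. 2016. Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. arXiv:1606.07042.

R. Jurca and B. Faltings. 2009. Mechanisms for making crowds truthful. *JAIR* 34.

Y. Kong. 2020. Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*.

Y. Kong. 2026. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225.

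Y. Kong and G. Schoenebeck. 2018. Eliciting expertise without verification. *EC*.

Y. Liu and Y. Chen. 2018. Surrogate scoring rules and a dominant truth serum for information elicitation. arXiv:1802.09158.

N. Miller, P. Resnick, and R. Zeckhauser. 2005. Eliciting informative feedback: The peer-prediction method. *Management Science* 51.

H. Moulin. 1979. Dominance solvable voting schemes. *Econometrica* 47.

D. G. Pearce. 1984. Rationalizable strategic behavior and the problem of perfection. *Econometrica* 52.

D. Prelec. 2004. A Bayesian truth serum for subjective data. *Science* 306.

L. J. Savage. 1971. Elicitation of personal probabilities and expectations. *JASA* 66.

V. Shnayder, A. Agarwal, R. Frongillo, and D. C. Parkes. 2016. Informed truthfulness in multi-task peer prediction. *EC*.

E. van Damme. 1989. Stable equilibria and forward induction. *Journal of Economic Theory* 48.

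B. Waggoner and Y. Chen. 2014. Output agreement mechanisms and common knowledge. *HCOMP*.

J. Witkowski and D. C. Parkes. 2012. Peer prediction without a common prior. *EC*.

F.-Y. Yu and Y. Zhang. 2026. Speakeasy: Auditing cheap signals in peer prediction. arXiv:2612.31719.

## APPENDIX

### PROOF OF LEMMA 2.1

Suppose a variable takes two values at distance $h>0$, the larger with probability $\theta$. Its third central moment is $\theta(1-\theta)(1-2\theta)h^3$, which is positive for $0<\theta<1/2$.

In case 1, $\Pr_\pi[x_i=1]$ is affine in $\pi$ and below $1/2$ at both ends of $\Pi$. The claim follows.

In case 2, let $\ell$ be the log-likelihood ratio. By symmetry, $|\ell|$ is independent of $y$, so the posterior has mean $\pi$ given $|\ell|$. Given a positive value of $|\ell|$, the label equals $y$ with some probability $\beta>1/2$ under both values of $y$. The posterior then takes two values, the larger with probability $\pi\beta+(1-\pi)(1-\beta)<1/2$. Its conditional third central moment is positive. Given $\ell=0$, that moment is zero. Since $\ell\neq0$ with positive probability, averaging proves the claim. □

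### PROOF OF LEMMA 2.2

We prove part 1 by induction on $k$. A belief on $\Sigma^k_{-i}$ has a best response in $\Sigma_i^k$. This is clear for $k=0$, and otherwise follows from part 1 for $k-1$. Among these best responses, choose one that does best against the uniform belief on $\Sigma^k_{-i}$. A mixture dominating it would consist of best responses and would do strictly better against the uniform belief, which is impossible.

For part 2 we use Lemma 4 of Pearce [1984], treating the opponents as one player. It states that, in a finite game, a strategy is not weakly dominated by a mixture if and only if it is optimal against some full-support belief. Apply it to the game restricted to $\Sigma^k$. By part 1, a strategy that is optimal within $\Sigma_i^k$ is a best response in the original game. □

### PROOF OF THEOREM 4.5

A strategy of level at least 4 is a best response to truthful peers. So $G$ has probability one, and the agent faces the faithful situation with prior $\pi$. Part 1 is then (4).

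For part 2 we use the geometry of two-by-two tables [Fienberg and Gilbert, 1970]. The designer can form the line

$$\bar q+v\,(q-\bar q)=K\big(\pi+v(p-\pi)\big),\qquad v\in\mathbb R.$$

Take the marginal table of two peers $j$ and $j'$. Their labels are independent given $y$, so the table of $K(r)$ has determinant $d_jd_{j'}\,r(1-r)$ for every real $r$. Along the line, the determinant therefore vanishes at exactly two points:

$$v_0=\frac{-\pi}{p-\pi},\qquad v_1=\frac{1-\pi}{p-\pi}.$$

These have opposite signs, and $v_1>0$ exactly when $x_i=1$. The agent's label thus tells the designer which root is which. Then

$$p=\frac{1-v_0}{v_1-v_0},\qquad \pi=\frac{-v_0}{v_1-v_0}.$$

The point of the line at $v_y$ is $K_{i,y}$, whose marginals give the peers' error rates.

For part 3, the reference has law $K(y)$ given $y$. Apply (2), using $K(r)-K(y)=(r-y)(K_{i,1}-K_{i,0})$. □
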